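\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\DX}{D_{\mathrm X}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\eps}{\varepsilon}

\title{How Accurate Must Predictions Be for Online Envy-Freeness?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goods arrive one at a time and must be given irrevocably to one of $n$ agents with additive, normalized valuations. The algorithm holds a prediction of all values, whose error is measured in total variation distance. Melissourgos and Protopapas, who introduced this model, concluded that approximate \emph{envy-freeness up to any good (EFX)} tolerates error $\Theta(1/n)$, and that following the prediction blindly attains this order.

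We determine how the tolerable error depends on $n$, both for EFX and for \emph{envy-freeness up to $k$ goods (EF$k$)}. For unrestricted predictions and $n\ge3$, approximate EFX tolerates no error at all, which corrects the earlier conclusion. If the predicted values are sufficiently small compared with a proportional share, while the true values are constrained only by the error, the notions separate polynomially. For every fixed $a\in(0,1)$, the tolerable error is $(1+o(1))\frac{1-a^2}{an}$ for $a$-EFX, $\Theta(1/\sqrt n)$ for $a$-EF1, and $\Theta(n^{-1/(k+1)})$ for $a$-EF$k$. The last two bounds are attained by a deterministic algorithm that knows neither the error, nor the arrival order, nor the number of goods. Randomization cannot improve their exponents. Along the way we show that, without predictions, the optimal additive envy up to $k$ goods is $\Theta(n^{-k/(k+1)})$.
\end{abstract}

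\section{Introduction}

An allocation is \emph{envy-free} if nobody prefers the bundle of somebody else. Indivisible goods may admit no such allocation, so one usually allows an envious agent to disregard part of the other bundle. She disregards her least valued good under \emph{EFX}~\cite{GMT14,CKM19}, her most valued good under \emph{EF1}~\cite{LMMS04,Bud11}, and her $k$ most valued goods under \emph{EF$k$}. In the $a$-approximate versions, her own bundle must be worth at least $a$ times what remains.

In the \emph{online} problem each good must be allocated before the next one is seen, as in a foodbank that passes on perishable donations~\cite{AAGW15}. Here even weak guarantees fail. With three or more agents, no positive approximation of EF1 is possible, even if the total value of every agent is known~\cite{NPT26}.

Melissourgos and Protopapas~\cite{MP25} therefore equip the algorithm with a \emph{prediction} of the value of each good to each agent, in the spirit of~\cite{LV21}. Its error is the total variation distance from the truth, that is, the fraction of an agent's value that was misplaced. They ask how much error is compatible with approximate EFX, and devote most of their analysis to two agents. For $n$ agents they arrive at the answer $\Theta(1/n)$, attained by computing an allocation for the prediction and ignoring the true values. This says that a foodbank must forecast its entire supply to within the share of a single recipient, and that inspecting the donations gains only a constant factor. We ask whether this barrier is inherent to envy-based fairness, and find that it disappears as soon as EFX is replaced by EF1.

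\subsection{Our results}

Our question is: \emph{how much prediction error can an online algorithm tolerate when there are many agents?} The answer depends on the granularity of the prediction. Call a prediction \emph{$K$-fine} if no predicted value exceeds $\frac1{nK}$, so that a proportional share is predicted to require at least $K$ goods. Predictions may differ between agents, and a true value may be much larger than a share. Let $\DX(n,K,a)$ and $D_k(n,K,a)$ be the largest errors under which a deterministic algorithm can guarantee $a$-EFX and $a$-EF$k$, respectively, for all $K$-fine predictions.

\begin{theorem}[Main theorem]\label{thm:main}
Fix $a\in(0,1)$ and an integer $k\ge1$. The following hold as $n\to\infty$, with $C$ and all hidden constants depending only on $a$ and $k$.
\begin{enumerate}[(a)]
\item For EFX,
\[
\DX(n,K,a)=\begin{cases}
0 & \text{if } K\le 1-2/n,\\
\Theta(1/n) & \text{if } K\ge 2/(1-a),\\
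(1+o(1))\,\dfrac{1-a^2}{an} & \text{if } K/n\to\infty .
\end{cases}
\]
\item For EF1, if $K\ge C\ln n$, then
\[
D_1(n,K,a)=\Theta\left(\min\left\{\frac Kn,\ \frac1{\sqrt n}\right\}\right).
\]
\item For EF$k$, if $K\ge n^{1/(k+1)}$, then $D_k(n,K,a)=\Theta\big(n^{-1/(k+1)}\big)$.
\end{enumerate}
\end{theorem}

Thus, for sufficiently fine predictions, approximate EFX survives a constant number of misplaced shares per agent, whereas approximate EF1 survives order $\sqrt n$ of them. This gain requires reacting to the true values, since a deterministic algorithm that ignores them fails at error $1/n$ for every $k$ (Proposition~\ref{prop:blind}).

The first case of (a) holds for every $n\ge3$, even with identical valuations. It shows that Theorem~5 and Corollary~6 of~\cite{MP25} are false as stated for $n\ge 3$; we locate the gap in Section~\ref{sec:blind}. The tolerable error of EF$k$ also drops to zero for $K$ slightly below $1$ (Theorem~\ref{thm:zero}). Some restriction on the prediction is therefore unavoidable.

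The algorithm behind (b) and (c) is given only $n$, $k$ and $K$, and its guarantee improves continuously as the unknown error decreases (Theorem~\ref{thm:alg}). The impossibility results hold against algorithms that know the whole prediction, the error bound and the horizon. Even against an oblivious adversary, randomization gains at most a factor $O((\log n)^{1/(k+1)})$ in (c) (Theorem~\ref{thm:rand}). These results address three directions proposed in~\cite{MP25}: more than two agents, non-identical valuations, and unknown accuracy.

Section~\ref{sec:nopred} develops our tools in the setting without predictions, where we assume only normalization. There the optimal additive EF$k$-envy is $\Theta(n^{-k/(k+1)})$, so the optimal EF1-envy is $\Theta(1/\sqrt n)$ (Theorems~\ref{thm:nopredlow} and~\ref{thm:nopredup}).

\paragraph{Why $\sqrt n$?}
Error $B/n$ allows each agent about $B$ unexpectedly large goods. For EF1 it essentially suffices to keep the large goods of each agent in distinct bundles and to split the remaining value evenly. A random assignment creates about $n\cdot B^2/n=B^2$ conflicts. If $B$ is well below $\sqrt n$, we can reserve half of the bundles and place one conflicting good in each. In the meantime the reserved bundles must be filled with goods that are large for nobody, which is possible if $B$ is well below $K$. Our algorithm uses prices to do this online, without allowing an adversary to starve any particular bundle.

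For the converse, forcing a conflict is not enough, because the algorithm can silence the affected agent by giving her one of her large goods. We construct groups of $k+4$ agents, called \emph{panels}, that cannot be silenced. Their large values span only a constant range, so the construction loses only a constant factor in the error.

\subsection{Further related work}

Without information about the future, no positive approximation of EF$k$ is possible against an adaptive adversary~\cite{NT26a}. Against an oblivious adversary, randomization gives $(1-\eps)$-EF$k$ for logarithmic $k$, but approximate EF1 may succeed only with probability $e^{-\Omega(n)}$~\cite{CTW26}. Known totals give EF1 for two agents and proportionality up to one good for any number of agents~\cite{NPT26}. Knowing each agent's multiset of values does not allow any approximation of EFX for $n\ge3$~\cite{NPT26,NT26b}. Chen~\cite{Che26} assumes that every value is predicted within a factor $E$ and shows that the optimal EFX guarantee is $\Theta(1/E^2)$. For bounded $E$, that model excludes the unexpectedly large goods that drive our bounds.

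If all \emph{true} values are small, approximate fairness follows from concentration or from the potential function of Benad\`e et al.~\cite{BKPP18}; see also~\cite{HPVX25,CFK25,NT26a,CTW26}. Their additive bounds scale with the largest true value, which in Theorem~\ref{thm:main}(b) can be of the order of $\sqrt n$ shares.

We use several known devices. Lemma~\ref{lem:counters} is the method of pessimistic estimators~\cite{Rag88}, applied to online envy in~\cite{BKPP18}. Prices that are exponential in a load are standard in online load balancing and vector packing~\cite{AAF97,ACKS13}. Lemma~\ref{lem:cover} is a standard covering design, akin to the lower bound for frugal colouring in~\cite{HMR97}. Adversaries that halve an interval are familiar from online bin packing~\cite{BCKK04}, and rapidly growing values appear in the lower bounds of~\cite{NPT26,CTW26}. Our rescaling for unknown error follows the self-confident tuning of~\cite{ACG02}.

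\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$. A function $f$ on goods is extended to sets by $f(S)=\sum_{g\in S}f(g)$. Throughout, $L:=4\ln n$.

\paragraph{The model}
We use the model of~\cite{MP25}. There are $n\ge2$ agents and a set $M=\{g_1,\dots,g_T\}$ of goods. Agent $i$ has a nonnegative additive valuation $v_i$ with $v_i(M)=1$. At time $t$ the values $v_1(g_t),\dots,v_n(g_t)$ are revealed, and $g_t$ must be given to some agent for good. The final allocation is $A=(A_1,\dots,A_n)$.

A \emph{prediction} consists of nonnegative vectors $p_i=(p_i(g_1),\dots,p_i(g_{T'}))$, each summing to $1$, that are known in advance. If $T\ne T'$, the shorter vectors are padded with zeros. The \emph{error} is the maximum over $i$ of
\[
\tfrac12\sum_g|v_i(g)-p_i(g)|=\sum_g\big(v_i(g)-p_i(g)\big)^+=\sum_g\big(p_i(g)-v_i(g)\big)^+ .
\]
For $K>0$, the prediction is \emph{$K$-fine} if $p_i(g)\le\frac1{nK}$ for all $i$ and $g$. Algorithms are deterministic except in Theorem~\ref{thm:rand}, so an adversary may choose values in response to earlier decisions.

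\paragraph{Relaxations of envy-freeness}
Let $a\in(0,1]$. The allocation is \emph{$a$-EFX} if $v_i(A_i)\ge a\,v_i(A_j\setminus\{g\})$ for all $i\ne j$ and $g\in A_j$. Our results remain true if this is required only when $v_i(g)>0$. For an integer $k\ge1$, let $v_i^{-k}(S)$ be the value of $S$ to $i$ after her $k$ most valued goods in $S$ are removed; it is zero if $|S|\le k$. The allocation is \emph{$a$-EF$k$} if $v_i(A_i)\ge a\,v_i^{-k}(A_j)$ for all $i\ne j$. Its \emph{EF$k$-envy} is $\max_{i\ne j}\big(v_i^{-k}(A_j)-v_i(A_i)\big)^+$.

\paragraph{Tolerable error}
We let $\DX(n,K,a)$ be the supremum of all $D\in[0,1]$ for which some algorithm, given $D$ and the prediction, returns an $a$-EFX allocation whenever the prediction is $K$-fine and has error at most $D$. It is $0$ if there is no such $D$. We define $D_k(n,K,a)$ in the same way for $a$-EF$k$. All our impossibility results with predictions have $T=T'$, and this may be announced to the algorithm.

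\section{Algorithms without Predictions}\label{sec:nopred}

In this section the algorithm knows only that the valuations are normalized. We determine the optimal additive EF$k$-envy, starting with the impossibility result.

A \emph{panel} is a set of $R:=k+4$ agents. The adversary \emph{shows} some of the arriving goods to the panel. Before a shown good $g$ is allocated, the adversary chooses a \emph{bonus} $u_i(g)$ for every member $i$. The panel \emph{closes} as soon as some agent, who need not be a member, holds $k+1$ of the goods shown to it. Goods that are not shown, or that arrive after the panel has closed, have bonus zero. We will use several disjoint panels at once, and agents outside them have no bonuses.

\begin{lemma}\label{lem:panel}
For all $k\ge1$ and $a\in(0,1]$ there is a constant $\Gamma=\Gamma(k,a)$ such that, for every $\beta>0$, the adversary can choose bonuses in $[0,\Gamma\beta]$ with the following property. If the panel closes because agent $j$ holds a set $S$ of $k+1$ shown goods, then at least three members $i\ne j$ satisfy
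\begin{equation}\label{eq:witness}
a\,u_i(g)\ \ge\ u_i(A_i)+2\beta\qquad\text{for all }g\in S .
\end{equation}
We call these members \emph{witnesses}.
\end{lemma}

\begin{proof}
Let $\Lambda=(k+2)/a$, $J=2^{kR+1}$ and $\Gamma=\Lambda^{J}$. Every member $i$ has an interval $[\lo_i,\hi_i]$, initially $[0,J]$. The \emph{level} of a shown good for $i$ is the current midpoint $\ell$ of her interval, and its bonus is $\beta\Lambda^{\ell}$.

Time is divided into periods. A member \emph{ends} the current period when she receives a shown good and the panel stays open. She then replaces her interval by its upper half, and all other members replace theirs by the lower half. Each member ends at most $k$ periods. Hence the length of every interval is always a power of two that is at least $2$, and all levels are integers.

Consider the intervals when the panel closes, and let $i\ne j$ be a member. She holds at most $k$ goods for which she has a positive bonus. Each of them ended a period, so its level is at most $\lo_i$. Therefore $u_i(A_i)\le k\beta\Lambda^{\lo_i}$. On the other hand, a good shown in a period that $i$ did not end has level at least $\lo_i+1$ for her. Indeed, its level is at least $\hi_i$ if another member ended the period, and it is the current midpoint if the period is the last one.

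The closing good lies in the last period. The other $k$ goods of $S$ lie in at most $k$ periods, each ended by at most one member. Exclude these members and $j$. At least three members $i$ remain, and for each of them and every $g\in S$,
\[
a\,u_i(g)\ge a\beta\Lambda^{\lo_i+1}=(k+2)\beta\Lambda^{\lo_i}\ge u_i(A_i)+2\beta. \qedhere
\]
\end{proof}

Let $\nu:=\lfloor n/(2R)\rfloor$. We can form $\nu$ disjoint panels and leave at least half of the agents outside them.

\begin{lemma}\label{lem:cover}
Fix $k$ and let $n\ge 2R$. One can show $kn+1$ goods to $\nu$ panels so that each panel is shown at most $B=O(n^{k/(k+1)})$ goods, and some panel closes however the goods are allocated.
\end{lemma}

\begin{proof}
Split the goods as evenly as possible into $s=\lfloor\nu^{1/(k+1)}\rfloor$ classes. Assign a separate panel to each of the $s^{k+1}$ tuples of $k+1$ classes, with repetitions allowed, and show it all goods of these classes. We may take $B=(k+1)\lceil (kn+1)/s\rceil$. Some agent receives $k+1$ of the goods, and some panel is shown all of them.
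\end{proof}

\begin{theorem}\label{thm:nopredlow}
Fix $k\ge1$, and suppose there are $n\ge2R$ agents with additive, normalized valuations. Every algorithm without predictions has EF$k$-envy $\Omega(n^{-k/(k+1)})$ on some instance, even if it knows that $T=kn+2$.
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:panel} and~\ref{lem:cover} with $a=1$ and $\beta=1/(\Gamma B)$. The values of the first $kn+1$ goods are their bonuses, which sum to at most $1$ for every agent. The last good brings every total to $1$. Some panel closes, and one of its witnesses does not receive the last good. A good of $S$ survives the removal of any $k$ goods from $A_j$, so by~\eqref{eq:witness} the EF$k$-envy is at least $2\beta$.
\end{proof}

We turn to the matching algorithm. It imitates a random assignment by means of the following standard lemma.

\begin{lemma}\label{lem:counters}
Consider $N\le n^4$ counters $X_r$, each with a fixed parameter $\lambda_r\in\mathbb R$ and a \emph{mean} $\mu_r$. Initially $X_r=\mu_r=0$. In each step we are given a probability vector $q$ on $[n]$ and increments $z_r(j)\in[0,1]$ for the indices $j$ with $q_j>0$; these may depend arbitrarily on the past. We add $\sum_jq_jz_r(j)$ to every $\mu_r$, choose one $j$ with $q_j>0$, and add $z_r(j)$ to every $X_r$. There is a deterministic rule for choosing $j$ under which, at all times and for all $r$,
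\begin{equation}\label{eq:counter}
\lambda_rX_r\le(e^{\lambda_r}-1)\mu_r+L .
\end{equation}
If a counter is kept in two copies with parameters $\pm\lambda$, where $\lambda\in(0,1]$, then
\begin{equation}\label{eq:twosided}
|X_r-\mu_r|\le\lambda\mu_r+L/\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Choose $j$ to minimize the new value of $\Phi=\sum_r\exp\big(\lambda_rX_r-(e^{\lambda_r}-1)\mu_r\big)$. If $j$ is drawn from $q$, convexity gives
\[
\mathbb E\,e^{\lambda_rz_r(j)}\le1+(e^{\lambda_r}-1)\,\mathbb E z_r(j)\le\exp\big((e^{\lambda_r}-1)\,\mathbb E z_r(j)\big).
\]
So the minimizing choice does not increase $\Phi$. Hence $\Phi\le N\le e^L$, which implies~\eqref{eq:counter}. Inequality~\eqref{eq:twosided} follows from $e^{\pm\lambda}-1\le\pm\lambda+\lambda^2$.
\end{proof}

We state Algorithm~\ref{alg:reserve} in the generality needed in Section~\ref{sec:pred}. Each good $g$ comes with two numbers per agent: an unbounded number $x_i(g)\ge0$, which we want to keep small in every bundle, and a number $y_i(g)\in[0,1]$, which we want to split evenly. The good is \emph{heavy for $i$} if $x_i(g)>1$.

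The first $m:=\lceil n/2\rceil$ agents are \emph{main} agents and have capacity $\kappa_j=k$. The others are \emph{reserve} agents and have capacity $\kappa_j=k-1$. Each agent quotes a price for the arriving good and refuses it if the price is at least $1$. A good refused by most main agents is an \emph{overflow} good and takes the spare place of a reserve agent. All other goods are \emph{regular}.

\begin{algorithm}[htb]
\caption{Allocation with reserves}\label{alg:reserve}
\begin{algorithmic}[1]
\REQUIRE Parameters $k\ge1$, $\theta\in(0,n^{-1/(k+1)}]$ and $\lambda\in(0,1]$.
\STATE $h_{ij}\gets0$ for all $i,j\in[n]$ \COMMENT{number of regular goods in $A_j$ that are heavy for $i$}
\FOR{each arriving good $g$}
\STATE $H(g)\gets\{i: x_i(g)>1\}$
\STATE $c_j(g)\gets\sum_{i\in H(g)}\theta^{\kappa_j-h_{ij}}$ for all $j\in[n]$
\STATE $U(g)\gets\{j: c_j(g)\ge1\}$ and $V\gets[m]\setminus U(g)$
\IF{$|V|<m/2$}
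\STATE give $g$ to a reserve agent without an overflow good (to agent $1$ if there is none)
\ELSE
\STATE $q_j\gets0$ for $j\in U(g)$; \ $q_j\gets\frac1n+\frac{|U(g)|}{n|V|}$ for $j\in V$; \ $q_j\gets\frac1n$ for all other $j$
\STATE give $g$ to the agent $j$ chosen by Lemma~\ref{lem:counters}, and update the counters
\STATE $h_{ij}\gets h_{ij}+1$ for all $i\in H(g)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The counters record only regular goods. When a regular good $g$ goes to agent $j$:
\begin{itemize}
\item $P_j$ grows by $c_j(g)$, and so does a common counter $P$ if $j$ is a main agent. These counters have parameter $1$.
\item $X_{ij}$ grows by $x_i(g)$ for every $i\notin H(g)$. It has parameter $\ln(1+1/\theta)$.
\item $Y_{ij}$ grows by $y_i(g)$ for every $i$. It is kept in two copies, with parameters $\pm\lambda$.
\end{itemize}
There are $3n^2+n+1\le n^4$ counters, and all increments lie in $[0,1]$ when $q_j>0$. Each candidate recipient affects $O(n)$ counters, so a good is processed with $O(n^2)$ operations on real numbers.

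\begin{lemma}\label{lem:core}
Suppose that $x_i(M)\le b\theta n/20$ for all $i$ and some $b\in[0,1]$, which the algorithm need not know. Then the allocation of Algorithm~\ref{alg:reserve} satisfies the following for all $i,j\in[n]$.
\begin{enumerate}[(i)]
\item The set $S_{ij}$ of goods in $A_j$ that are heavy for $i$ has $|S_{ij}|\le k$, and $x_i(A_j\setminus S_{ij})\le5(k+1)$.
\item $\displaystyle\Big|y_i(A_j)-\frac{y_i(M)}n\Big|\le\frac{5\lambda\,y_i(M)}n+\frac L\lambda+\frac{2b}5\,(n\theta^k+L)+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a regular good we have $|V|\ge n/4$, and so
\begin{equation}\label{eq:q}
\frac1n\le q_j\le\frac1n+\frac{4|U(g)|}{n^2}\le\frac5n\qquad\text{for all }j\notin U(g).
\end{equation}
If $h_{ij}=\kappa_j$, then $j$ refuses every good that is heavy for $i$. Hence $h_{ij}\le\kappa_j$ throughout.

\emph{Step 1: every agent refuses few goods.}
Let $Q_j=\sum_{g\in M}c_j(g)$ be the sum of all prices quoted by $j$, including those for overflow goods. Let $W_j=\sum_i\theta^{\kappa_j-h_{ij}}$. Initially $W_j=n\theta^{\kappa_j}$, and $W_j$ grows by $(1/\theta-1)c_j(g)$ when $j$ receives a regular good $g$. Its final value is therefore at most $n\theta^{\kappa_j}+P_j/\theta$. Each term of $W_j$ is nondecreasing over time, and at most $b\theta n/20$ goods are heavy for any one agent. Thus, in terms of the final values,
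\begin{equation}\label{eq:quote}
Q_j\le\frac{b\theta n}{20}\,W_j\le\frac{bn}{20}\big(n\theta^{\kappa_j+1}+P_j\big).
\end{equation}
By~\eqref{eq:q}, the mean of $P_j$ is at most $5Q_j/n$, so~\eqref{eq:counter} gives $P_j\le10Q_j/n+L$. Substituting this into~\eqref{eq:quote}, and using $b\le1$ and $\kappa_j+1\ge k$, we obtain
\begin{equation}\label{eq:Z}
Q_j\le nZ,\qquad\text{where } Z:=\frac b{10}\,(n\theta^k+L).
\end{equation}
A refused good has price at least $1$, so every agent refuses at most $nZ$ goods.

\emph{Step 2: the reserve suffices.}
Let $Q=\sum_{j\le m}Q_j$. Summing~\eqref{eq:quote} over the main agents and using $n\theta^{k+1}\le1$ gives $Q\le\frac n{20}(m+P)$. As above, $P\le10Q/n+L$, and therefore $Q\le\frac n{10}(m+L)$. Each overflow good contributes more than $m/2$ to $Q$. Hence the number $F$ of overflow goods satisfies
\[
F\le\frac{2Q}m\le\frac{n+2L}5 .
\]
For $n\ge20$ this is at most $(n-1)/2$, because $16\ln n+5\le3n$. For $n<20$ we have $x_i(M)<1$, so no good is heavy and $F=0$. In both cases the overflow goods go to distinct reserve agents. Together with $h_{ij}\le\kappa_j$, this proves $|S_{ij}|\le k$.

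\emph{Step 3: the goods that are not heavy.}
By~\eqref{eq:q}, the mean of $X_{ij}$ is at most $5x_i(M)/n\le\theta/4$. Since $\ln(1+1/\theta)\ge\frac{\ln n}{k+1}$, inequality~\eqref{eq:counter} gives
\[
X_{ij}\le(k+1)\,\frac{1/4+4\ln n}{\ln n}\le\frac92(k+1).
\]
An overflow good in $A_j\setminus S_{ij}$ adds at most $1\le(k+1)/2$. This completes (i).

\emph{Step 4: balance.}
Let $\mu$ be the mean of $Y_{ij}$. Step~1 implies $\sum_g|U(g)|\le n^2Z$. It also implies that all but at most $nZ+F$ goods are regular and have $q_j\ge1/n$. By~\eqref{eq:q},
\[
\frac{y_i(M)}n-Z-1\le\mu\le\frac{y_i(M)}n+4Z
\qquad\text{and}\qquad \mu\le\frac{5y_i(M)}n .
\]
Finally, $Y_{ij}\le y_i(A_j)\le Y_{ij}+1$ by Step~2. Combining these bounds with~\eqref{eq:twosided} proves (ii).
\end{proof}

\begin{theorem}\label{thm:nopredup}
Suppose there are $n\ge2$ agents with additive, normalized valuations, and let $k\ge1$. Without predictions and without knowing $T$, one can guarantee
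\[
v_i^{-k}(A_j)\le100(k+1)\,n^{-k/(k+1)}\qquad\text{for all }i,j.
\]
In particular, the EF$k$-envy is at most this quantity.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:reserve} with $\theta=n^{-1/(k+1)}$, $\lambda=1$, $x_i=\frac{\theta n}{20}v_i$ and $y_i=0$. Apply Lemma~\ref{lem:core}(i) with $b=1$.
\end{proof}

\section{Algorithms with Predictions}\label{sec:pred}

\subsection{Full reliance on predictions}\label{sec:blind}

We first consider algorithms that ignore the true values. Theorem~5 and Corollary~6 of~\cite{MP25} assert that such an algorithm tolerates error $\Omega(1/n)$ for every prediction. In particular, they assert $a$-EFX at error $\frac{1-a}{(2n-1)(1+a)}$ for identical valuations. The proof uses that a bundle keeps at least half of its value when its least valued good is removed. This fails for a bundle with a single good, and Theorem~\ref{thm:zero} below shows that the statement itself fails for $n\ge3$. For fine predictions, their perturbation argument does apply. It gives the first part of the next proposition.

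\begin{proposition}\label{prop:blind}
Suppose there are $n\ge2$ agents with additive, normalized valuations and a $K$-fine prediction, and let $a\in(0,1)$.
\begin{enumerate}[(i)]
\item If $K>\frac1{1-a}$, then an algorithm that ignores the true values guarantees $a$-EFX whenever the error is at most $\frac{1-a-1/K}{(1+a)n}$.
\item For all $K$ and $k$, no algorithm that ignores the true values guarantees $a$-EF$k$ at error $1/n$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Follow an allocation that is EF1 for the prediction, such as a round-robin allocation, and place unpredicted goods anywhere. With $\gamma=\frac1{nK}$ we have $p_i(A_j)\le p_i(A_i)+\gamma$ for all $j$, and hence $p_i(A_i)\ge\frac1n-\gamma$. Error $D$ changes the value of any set by at most $D$. It remains to note that
\[
\frac{p_i(A_i)-D}{p_i(A_i)+\gamma+D}\ge\frac{1-1/K-nD}{1+nD}\ge a .
\]

(ii) Predict equal values for more than $\max\{nK,kn\}$ goods. Let $A_i$ be a smallest bundle of the algorithm and $A_j$, with $j\ne i$, a largest one. Move all of $i$'s predicted value for $A_i$ to a good of $A_j$. The error is at most $1/n$, and $v_i(A_i)=0<v_i^{-k}(A_j)$.
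\end{proof}

\subsection{Use of predictions and true values}

\subsubsection{Impossibility results}

If a few predicted goods carry all the value, the adversary can hide a hard instance inside an arbitrarily small error. For EFX we hide a variant of the instance in~\cite[Theorem~3]{MP25}.

\begin{theorem}\label{thm:zero}
Let $a\in(0,1]$.
\begin{enumerate}[(i)]
\item If $n\ge3$ and $K\le1-2/n$, then $\DX(n,K,a)=0$. This holds even if all agents have the same prediction and the same true valuation.
\item If $n\ge k+5$ and $K\le1-(k+4)/n$, then $D_k(n,K,a)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $D\in(0,1)$ be arbitrary.

(i) Predict three goods of value $0$, followed by $n-2$ goods of value $\frac1{n-2}$. Let $z=\min\{\frac D3,\frac1{n+1}\}$. The goods $g_1$ and $g_2$ have true value $az/2$ each, $g_3$ has value $0$ or $z$, and the last $n-2$ goods share the remaining value equally. Each of the latter is worth at least $z$, and the error is at most $3z\le D$.

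If $g_1$ and $g_2$ go to the same agent, give $g_3$ value $0$. There are then $n$ goods of positive value, two of them in one bundle. Some agent has value $0$, and she values that bundle positively after the removal of $g_1$.

Otherwise give $g_3$ value $z$. Some agent receives none of the last $n-1$ goods, so her value is at most $az/2$. Another agent holds at least two goods, one of which is worth at least $z$. In neither case is the allocation $a$-EFX.

(ii) Predict $n-R$ goods of value $\frac1{n-R}$, followed by $kn+2$ goods of value $0$. The first $n-R$ goods have true value $\frac{1-D}{n-R}$. Once they are allocated, form a panel from $R$ agents who hold nothing. Show it the next $kn+1$ goods, whose values are just the bonuses of Lemma~\ref{lem:panel} with $\beta=\frac D{\Gamma(kn+1)}$. The last good brings every total to $1$, so the error is $D$. The panel closes. By~\eqref{eq:witness}, a witness who does not receive the last good violates $a$-EF$k$.
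\end{proof}

Next we show that EFX tolerates only error $O(1/n)$, however fine the prediction is.

\begin{theorem}\label{thm:efxlow}
Let $a\in(0,1]$ and $\rho>\frac{1-a^2}a$. For all sufficiently large $n$ and all $K$, we have $\DX(n,K,a)\le\rho/n$.
\end{theorem}

\begin{proof}
Since $a(\rho+a)>1$, we can choose $a'\in(0,a)$, an integer $r>\rho$ and $\sigma_0>0$ such that
\[
\omega:=a\Big(\rho+\Big(1-\frac\rho r\Big)(a'-\sigma_0)\Big)>1
\qquad\text{and}\qquad a(1-\sigma_0)\ge\frac{a+a'}2 .
\]
These constants do not depend on $n$ or $K$. Let $n>r$, and let $K'\ge\max\{K,1/\sigma_0\}$ be an integer. We multiply all values by $n$, so that every total is $n$.

The common prediction has $nK'$ \emph{ordinary} goods of value $1/K'$. It has one more good $g^*$ of value $0$, placed just before the last $rK'$ ordinary goods. All goods before $g^*$ are as predicted. Call an agent \emph{rich} if she holds value at least $a'$ when $g^*$ arrives. Rich agents value $g^*$ at $\rho$, and their values for all later goods are scaled by $1-\rho/r$. The prediction is correct for all other agents. Before the multiplication by $n$, the error is at most $\rho/n$.

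Suppose that the final allocation is $a$-EFX, and let $z_j$ be the predicted value of $A_j$. We have $\sum_jz_j=n$, so some $z_j$ is at least $1$. An agent $i$ who is not rich therefore needs $z_i\ge a(1-\sigma_0)\ge(a+a')/2$. She must gain at least $(a-a')/2$ after $g^*$, so at most $2r/(a-a')$ agents are not rich. It also follows that $z_j\ge a'$ for every agent $j$.

Let $h$ be the holder of $g^*$, and remove an ordinary good from $A_h$. A rich agent $i\ne h$ values the rest at no less than $\rho+(1-\rho/r)(a'-\sigma_0)$. Hence $z_i\ge v_i(A_i)\ge\omega$. Summing over these agents gives
\[
n\ge\omega\Big(n-1-\frac{2r}{a-a'}\Big),
\]
which is false for large $n$.
\end{proof}

The two remaining impossibility results use the same \emph{uniform instance}. Let $K\ge1$, $D\in(0,1)$ and $T_0=(2k+1)n\lceil K\rceil$. The common prediction has $T_0$ \emph{ordinary} goods of value $1/T_0$, followed by two \emph{final} goods of value $0$. The true value of an ordinary good $g$ to agent $i$ is its \emph{base value} $(1-D)/T_0$ plus a bonus $u_i(g)\ge0$. The bonuses of each agent on ordinary goods sum to at most $D$, and at least $n/2$ agents have none. The final goods bring every total to $1$. This prediction is $K$-fine and has error at most $D$.

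\begin{lemma}\label{lem:base}
Let $n\ge8$. In an $a$-EF$k$ allocation of the uniform instance, the total base value of every bundle is at most $\beta:=(k+4/a)/n$.
\end{lemma}

\begin{proof}
At least $n/2-2\ge n/4$ agents have no bonuses and hold no final good. One of them, say $i$, has $v_i(A_i)\le4/n$. The base value of any bundle $A_j$ is at most $v_i^{-k}(A_j)+k/T_0\le\frac4{an}+\frac kn$.
\end{proof}

\begin{theorem}\label{thm:efklow}
Fix $a\in(0,1]$ and $k\ge1$. Uniformly over $K\ge1$,
\[
D_k(n,K,a)=O\big(n^{-1/(k+1)}\big)\qquad\text{and}\qquad D_1(n,K,a)=O(K/n).
\]
\end{theorem}

\begin{proof}
Let $n$ be large. Use the uniform instance with $\nu$ panels, whose bonuses come from Lemma~\ref{lem:panel} with $\beta$ as in Lemma~\ref{lem:base}. Every shown good will satisfy $v_i(g)\ge u_i(g)$.

If any panel closes, the final allocation is not $a$-EF$k$. Indeed, one of its three witnesses, say $i$, holds no final good. If the allocation were $a$-EF$k$, then Lemma~\ref{lem:base} and~\eqref{eq:witness} would give
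\[
v_i(A_i)\le\beta+u_i(A_i)<a\,u_i(g)\le a\,v_i(g)
\]
for $k+1$ goods $g$ in the bundle of one other agent, a contradiction.

For the first bound, show the first $kn+1$ goods as in Lemma~\ref{lem:cover}. Then some panel closes, and we may take $D=\Gamma\beta B=O(n^{-1/(k+1)})$.

For the second bound, let $k=1$. Show every ordinary good to exactly one panel, so that each panel is shown at most $B'=\lceil T_0/\nu\rceil=O(K)$ goods. Let $D=2\Gamma\beta B'=O(K/n)$. We may assume $D<1$, since otherwise there is nothing to prove. Suppose that no panel has closed after the ordinary goods. Every agent has value at least $D/2\ge2\Gamma\beta$ left for the final goods. There are two cases.

(i) At least two agents hold nothing. Put all remaining value on the first final good. Some agent ends with value $0$, while some bundle contains two ordinary goods. The allocation is not $a$-EF1.

(ii) At most one agent holds nothing. Split each agent's remaining value equally between the final goods, and show both to all panels. Their values are at least $\Gamma\beta$, and hence at least the bonuses prescribed by Lemma~\ref{lem:panel}. Either both go to the same agent, or one of them joins an ordinary good. In both events some panel closes.
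\end{proof}

Panels react to the decisions of the algorithm. The next theorem replaces these reactions by coin flips, at the cost of a logarithmic factor.

\begin{theorem}\label{thm:rand}
Fix $a\in(0,1]$, $k\ge1$ and $\eps\in(0,1)$. For every $K\ge1$ and every randomized algorithm there is a fixed instance, with a $K$-fine prediction and error $O\big((\ln n/n)^{1/(k+1)}\big)$, on which the allocation is $a$-EF$k$ with probability at most $\eps+o(1)$.
\end{theorem}

\begin{proof}
By averaging, it suffices to give a distribution of instances on which every deterministic algorithm succeeds with probability at most $\eps+o(1)$. Let $n$ be large, and put
\[
c=2k+1,\quad \pi=\frac\eps{20c},\quad W=\Big\lceil\frac{80c(k+1)}{\pi^{2k+2}}\Big\rceil,\quad \Lambda=\frac{20c+2}a,\quad f=\frac1\pi\Big(\frac{20c\ln n}n\Big)^{\frac1{k+1}} .
\]
We use the uniform instance, with $\beta$ as in Lemma~\ref{lem:base}. Let $G$ consist of the first $cn$ goods. Split $G$ into $W$ consecutive \emph{windows} of at most $2cn/W$ goods each. Designate $\lfloor n/2\rfloor$ agents as \emph{testers}.

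Each window is \emph{high} for each tester with probability $\pi$. Each tester \emph{likes} each good of $G$ with probability $f$. All these choices are independent. A tester starts with the interval $[0,2^W]$, and her level in a window is its current midpoint. After the window she keeps the lower half if the window was high for her, and the upper half otherwise. Let $[\ell_i,\ell_i+1]$ be the final interval of tester $i$. Her high windows have level at least $\ell_i+1$, and her other windows have level at most $\ell_i$.

Each of the first $\lfloor2fcn\rfloor$ goods that a tester likes has bonus $\beta\Lambda^\ell$ for her, where $\ell$ is her level in its window. There are no other bonuses, so we may take $D=2fcn\beta\Lambda^{2^W}=O(f)$. Consider three events.

\emph{(E1) No tester likes more than $2fcn$ goods.} Since $fn\ge\sqrt n$, this has probability $1-o(1)$ by the Chernoff and union bounds.

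\emph{(E2) At most $n/20$ testers receive a good from one of their own high windows.} The values revealed up to the end of a window do not depend on which testers have that window as a high one. So each good of $G$ goes to such a tester with probability at most $\pi$. By Markov's inequality, (E2) fails with probability at most $20c\pi=\eps$.

\emph{(E3) For every family $\mathcal F$ of $n$ disjoint $(k+1)$-subsets of $G$ and every set $I$ of at least $n/3$ testers, there are $i\in I$ and $S\in\mathcal F$ such that all goods of $S$ are liked by $i$ and lie in her high windows.} We show that this has probability $1-o(1)$.

Fix $\mathcal F$ and a tester, and count the sets of $\mathcal F$ that lie within her high windows. The expected count is at least $\pi^{k+1}n$. Two sets contribute independently unless they meet a common window, so the variance is at most $2c(k+1)n^2/W$. Call the tester \emph{typical for $\mathcal F$} if the count is at least $\pi^{k+1}n/2$. By Chebyshev's inequality, she is typical with probability at least $9/10$.

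Being typical for $\mathcal F$ depends only on the pattern of high windows, and the number $2^W$ of patterns is constant. With probability $1-o(1)$, the empirical distribution of the testers' patterns is within total variation distance $1/10$ of their true distribution. Fix such an outcome. Then, for all $\mathcal F$ simultaneously, at most one fifth of the testers are not typical. So every set $I$ as in (E3) contains at least $n/3-n/10\ge n/5$ typical testers. Over the choice of the liked goods, a given pair $(\mathcal F,I)$ violates (E3) with probability at most
\[
\exp\big(-f^{k+1}\pi^{k+1}n^2/10\big)=n^{-2cn}.
\]
There are at most $(n+1)^{cn}2^n$ pairs, and a union bound proves the claim.

Now suppose that all three events hold and that the allocation is $a$-EF$k$. Cut each set $A_j\cap G$ into sets of size $k+1$, leaving at most $k$ goods unused. This produces at least $(cn-kn)/(k+1)=n$ sets, and we let $\mathcal F$ consist of $n$ of them. Let $I$ consist of the testers who hold no good from their own high windows, at most $20c$ goods of $G$, and no final good. Then $|I|\ge\lfloor n/2\rfloor-n/20-n/20-2\ge n/3$.

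Take $i$ and $S$ from (E3). The set $S$ lies in the bundle of an agent other than $i$. By Lemma~\ref{lem:base} and (E1), every $g\in S$ satisfies
\[
v_i(A_i)\le\beta+20c\,\beta\Lambda^{\ell_i}<a\beta\Lambda^{\ell_i+1}\le a\,v_i(g).
\]
This contradicts $a$-EF$k$.
\end{proof}

\subsubsection{Positive results}

We split each true value at $\frac1{nK}$. The part below this cap can be divided evenly. The part above it may be large for an individual good, but its total is at most the error. Algorithm~\ref{alg:reserve} controls both parts at once.

\begin{theorem}\label{thm:alg}
Suppose there are $n\ge2$ agents with additive, normalized valuations, and a $K$-fine prediction with error at most $D$. For $k\ge1$, let
\[
\theta=\min\Big\{\Big(\frac Kn\Big)^{1/k},\ n^{-1/(k+1)}\Big\}
\qquad\text{and}\qquad
\xi=14\sqrt{\frac{\ln n}K}+40\sqrt{\frac{(k+1)D}\theta}.
\]
There is a deterministic algorithm that is given only $n$, $k$ and $K$, performs $O(n^2)$ operations per good, and whenever $\xi<1$ guarantees
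\[
v_i(A_j)\ge\frac{1-\xi}n\qquad\text{and}\qquad v_i^{-k}(A_j)\le\frac{1+\xi}n\qquad\text{for all }i,j\in[n].
\]
In particular, the allocation is $\frac{1-\xi}{1+\xi}$-EF$k$.
\end{theorem}

\begin{proof}
Let $\gamma=\frac1{nK}$ and $\alpha=n\sqrt{(k+1)\theta}$. Define the \emph{excess} $e_i(g)=(v_i(g)-\gamma)^+$ and its running total $E_i(t)=\sum_{s\le t}e_i(g_s)$. Since $p_i(g)\le\gamma$ for all $g$, we have $e_i(M)\le D$. Run Algorithm~\ref{alg:reserve} with $\theta$, with $\lambda=\min\{1,\sqrt{L/K}\}$, and with
\[
y_i(g_t)=\min\Big\{\frac{v_i(g_t)}\gamma,1\Big\},\qquad x_i(g_t)=\frac{\alpha\,e_i(g_t)}{\sqrt{E_i(t)}},
\]
where $x_i(g_t)=0$ if $E_i(t)=0$. These numbers can be computed online without knowing $D$, and $v_i=\gamma y_i+e_i$.

Put $\delta=\sqrt{(k+1)D/\theta}$. The assumption $\xi<1$ implies $\delta<1/40$ and $K>L$. Hence $\lambda=\sqrt{L/K}$ and $\xi=7\lambda+40\delta$. Since $e_i(g_t)/\sqrt{E_i(t)}\le2\big(\sqrt{E_i(t)}-\sqrt{E_i(t-1)}\big)$, we have
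\[
x_i(M)\le2\alpha\sqrt D=2\delta\theta n .
\]
So Lemma~\ref{lem:core} applies with $b=40\delta$.

Every good satisfies $e_i(g)\le x_i(g)\sqrt D/\alpha=x_i(g)\,\delta/((k+1)n)$. Part (i) of the lemma therefore gives $|S_{ij}|\le k$ and
\[
e_i(A_j\setminus S_{ij})\le5\delta/n .
\]
Next, $(1-D)nK\le y_i(M)\le nK$. Divide the bound in part (ii) by $K$, and use $n\theta^k\le K$, $L\le K$ and $1/K\le\lambda$. This yields
\[
\Big|\frac{y_i(A_j)}K-\frac{y_i(M)}{nK}\Big|\le5\lambda+\lambda+32\delta+\lambda=7\lambda+32\delta .
\]
Finally, $nv_i=y_i/K+ne_i$ and $D\le\delta^2\le\delta$. Consequently,
\begin{align*}
n\,v_i(A_j)&\ge1-D-7\lambda-32\delta\ge1-\xi,\\
n\,v_i(A_j\setminus S_{ij})&\le1+7\lambda+37\delta\le1+\xi. \qedhere
\end{align*}
\end{proof}

The proof uses the prediction only through the inequality $e_i(M)\le D$. The guarantee is therefore unchanged if the goods arrive in an arbitrary order. Both bounds hold for all pairs $i,j$, so they also apply when the $v_i$ are costs of chores. In that case each agent's cost, after she drops $k$ of her chores, is at most $\frac{1+\xi}{1-\xi}$ times her cost for any other bundle.

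For EFX, spreading the large goods does not suffice, since a single one can cause a violation. We match Theorem~\ref{thm:efxlow} by collecting all of them in one bundle, which is kept as small as its owner permits.

\begin{theorem}\label{thm:efxup}
Let $a\in(0,1)$ and $0<\rho<\frac{1-a^2}a$, and suppose that $K/n\to\infty$. Then $\DX(n,K,a)\ge\rho/n$ for all sufficiently large $n$.
\end{theorem}

\begin{proof}
Choose $w\in(a,1)$ with $a(w+\rho)<1$, and $\eps>0$ with $a(1+5\eps)<w$. Multiply all values by $n$. Write $v_i=s_i+e_i$, where $s_i(g)=\min\{v_i(g),1/K\}$. If the error is at most $\rho/n$, then $e_i(M)\le\rho$ and $n-\rho\le s_i(M)\le n$.

Give agent $1$ every good $g$ with $e_i(g)>\eps$ for some $i$. There are at most $n\rho/\eps$ such goods, so their total $s_i$-value is at most $n\rho/(\eps K)=o(1)$ for every $i$. Allocate the other goods by Lemma~\ref{lem:counters}, with
\[
q_1=\frac w{n-1+w}\qquad\text{and}\qquad q_j=\frac1{n-1+w}\quad\text{for }j\ne1 .
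\]
For each pair $i,j$ keep two counters, which grow when such a good $g$ goes to $j$. The first grows by $Ks_i(g)$ and is kept in two copies, with parameters $\pm\sqrt{L/K}$. The second grows by $e_i(g)/\eps$ and has parameter $\ln n$.

Since $L/K\to0$, inequality~\eqref{eq:twosided} gives $s_i(A_1)=w+o(1)$ and $s_i(A_j)=1+o(1)$ for $j\ne1$, uniformly in $i$ and $j$. The second counter has mean at most $\rho/(\eps(n-1))$. By~\eqref{eq:counter}, it is at most $4+\rho/(\eps\ln n)\le5$ for large $n$. Hence, for all $i$ and all $j\ne1$,
\[
w-o(1)\le v_i(A_1)\le w+\rho+o(1),\qquad 1-o(1)\le v_i(A_j)\le1+5\eps+o(1).
\]
By the choice of $w$ and $\eps$, we have $v_i(A_i)\ge a\,v_i(A_j)$ for all $i\ne j$ once $n$ is large. This implies $a$-EFX.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first case of (a) is Theorem~\ref{thm:zero}(i). The second follows from Proposition~\ref{prop:blind}(i) and Theorem~\ref{thm:efxlow}, and the third from Theorems~\ref{thm:efxlow} and~\ref{thm:efxup}.

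The upper bounds in (b) and (c) are Theorem~\ref{thm:efklow}. For the lower bounds, let $C=(56/(1-a))^2$. If $K\ge C\ln n$ and $D\le\frac{(1-a)^2}{160^2(k+1)}\,\theta$, then $\xi\le(1-a)/2$ in Theorem~\ref{thm:alg}, and the allocation is $a$-EF$k$. For $k=1$ we have $\theta=\min\{K/n,1/\sqrt n\}$. For $K\ge n^{1/(k+1)}$ we have $\theta=n^{-1/(k+1)}$, and $K\ge C\ln n$ holds for large $n$.
\end{proof}

\section{Conclusions and open problems}

The accuracy needed for online fairness depends polynomially on the chosen relaxation of envy-freeness. For sufficiently fine predictions, the tolerable error is of order $1/n$ for EFX, $1/\sqrt n$ for EF1, and $n^{-1/(k+1)}$ for EF$k$. For unrestricted predictions and many agents it is zero for all of them.

Two ranges of $K$ are of particular interest among those not settled here. For EF1 with $2/(1-a)\le K\le C\ln n$, our bounds are $\Omega(1/n)$ and $O(K/n)$, and so differ by at most a logarithmic factor. For $k\ge2$ and $C\ln n\le K<n^{1/(k+1)}$, we do not know whether the bound $\Omega((K/n)^{1/k})$ of Theorem~\ref{thm:alg} is tight. The constants in our EF$k$ bounds are large, especially the one in Lemma~\ref{lem:panel}, and the correct dependence on $a$ and $k$ is open. So is the logarithmic factor in Theorem~\ref{thm:rand}. Finally, for an arbitrary prediction with error $D$, following it gives EF1-envy at most $2D$ and ignoring it gives $O(1/\sqrt n)$. It would be interesting to know whether some algorithm does asymptotically better than both.

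\end{document}
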